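# A short proof of the corrected target risk bound for domain adaptation under generalized target shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Wasserstein bound on the target risk stated by Kirchmeyer, Rakotomamonjy, de Bézenac and Gallinari (2022, Theorem 1) for domain adaptation under generalized target shift. As printed, the theorem is false: it has counterexamples on two and on four points. Its proof applies two earlier results outside their scope. We restore the hypotheses these two steps need and give a short, self-contained proof of the inequality with smaller constants, which no longer depend on the rarest class. The proof compares the means of two Lipschitz functions. The same argument covers the conditional matching assumption of the original paper. Under the printed hypotheses alone, we prove a bound with two additional terms, neither of which can be removed.

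## 1 Introduction

In Unsupervised Domain Adaptation (UDA), a classifier is fitted on a labelled domain and evaluated on an unlabelled target domain $T$. Under **generalized target shift** (`GeTarS`) (Zhang et al., 2013), the domains differ in both their class conditionals and their class proportions. The method `OSTAR` of Kirchmeyer et al. (2022) transports and reweights the source into a labelled domain $N$. Their main theorem bounds the risk on $T$ by the risk on $N$ and two Wasserstein distances, assuming that $N$ and $T$ are cyclically monotone.

The only proof we know of is the original one. It expands the risk class by class, applies a lemma of Shen et al. (2018) twice, and recombines the classes through an identity attributed to Rakotomamonjy et al. (2022). This route has two gaps. First, the lemma needs a Lipschitz labelling function, which is not assumed. Second, the identity is not the one proved in the cited paper, and it can fail.

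**We therefore do not prove the theorem as printed, and we show that it cannot be proved.** Our contributions are the following.

- We give one counterexample for each gap.
- We prove the inequality, with better constants, under the two hypotheses needed to invoke the imported results. We use neither result. We also need no duality theorem, no existence of optimal plans and no triangle inequality for Wasserstein distances.
- We show what the original notion of cyclical monotonicity does give. With conditional matching and Lipschitz target labels, it gives the printed inequality. On its own, it gives a bound with two explicit corrections.

Section 2 presents the setting, the argument and the assumptions. Section 3 states the results and Section 4 discusses earlier work. Complete proofs are in Appendix C.

## 2 Proposed approach

### 2.1 Problem definition

The encoder is fixed, so we work directly in the latent space $\mathcal Z\subset\mathbb R^d$, with $K\ge2$ classes. Domain $N$ has conditionals $N_k=p_N(Z\mid Y=k)$ and proportions $a_k>0$. Domain $T$ has conditionals $T_k$ and proportions $b_k$. Conditionals have finite first moments, and finite second moments wherever $\mathcal W_2$ appears. We set

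$$p_N=\sum_k a_kN_k,\qquad p_T=\sum_k b_kT_k,\qquad q=\sum_k a_kT_k,$$

$$A=\mathcal W_1(p_N,p_T),\qquad L=\mathcal W_1(p_T,q),\qquad \alpha=\min_k a_k\le\tfrac12 .$$

Thus $A$ and $L$ are the alignment and label terms of Kirchmeyer et al. (2022).

Predictions lie in a metric space $(\mathcal P,\rho)$ containing the labels $1,\dots,K$ at mutual distance $1$. We write $\mathrm{Lip}_M$ for the set of $M$-Lipschitz maps $\mathcal Z\to\mathcal P$, and $\epsilon_D(f)=\mathbb E_D\,\rho(f(Z),Y)$ for the risk on domain $D$.

The original setting is $\mathcal P=\{1,\dots,K\}$ with $\rho$ the 0/1 loss. A label-valued map that is $M$-Lipschitz as a real function belongs to $\mathrm{Lip}_M$. Our notation also covers binary scores with the absolute loss and softmax outputs with the total variation distance.

The inequality under study is that, for all $f\in\mathrm{Lip}_M$,

$$\epsilon_T(f)\le\epsilon_N(f)+\frac{2M}{\alpha}\,A+2M\Big(1+\frac1\alpha\Big)L. \tag{1}$$

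### 2.2 Testing the target labels on domain $N$

**Tool.** Write $\mu(v)=\int v\,d\mu$. If $v$ is real-valued and $C$-Lipschitz, integrating $|v(x)-v(y)|\le C\|x-y\|$ against any coupling gives $|\mu(v)-\nu(v)|\le C\,\mathcal W_1(\mu,\nu)$. Hence

$$|p_T(v)-p_N(v)|\le CA,\qquad |q(v)-p_N(v)|\le C(A+L). \tag{2}$$

**Objective.** We do not expand the risk of $f$ over classes. If $h$ labels the target, one use of (2) gives $\epsilon_T(f)\le\epsilon_N(f)+2MA+\epsilon_N(h)$. The last term does not involve $f$. It is the joint error of the classical bounds (Ben-David et al., 2010; Shen et al., 2018), where it is left unestimated. Cyclical monotonicity lets us bound it by a second use of (2).

### 2.3 Assumptions

Each result below uses only some of the following assumptions.

**Assumption 1 (Lipschitz target labels).** *There is $h\in\mathrm{Lip}_M$ such that $h=k$ holds $T_k$-almost surely, for every $k$.*

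Lemma 1 of Shen et al. (2018) concerns the disagreement between two Lipschitz hypotheses. The original proof applies it to the target risk, which requires one of the two to be the target labelling. Assumption 1 makes this explicit. We do not assume that $h$ labels $N$ correctly.

**Assumption 2 (Conditional matching).** *For every $k$ there is $j(k)$ such that $N_k=T_{j(k)}$.*

This is the property that Assumption 2 of Kirchmeyer et al. (2022) requires of solutions to their transport problem. The map $j$ need not be injective.

**Assumption 3 (Cyclical monotonicity of classes).** *For every permutation $\sigma$,*
$$\sum_k\mathcal W_2(N_k,T_k)\le\sum_k\mathcal W_2(N_k,T_{\sigma(k)}).$$

This is their Assumption 3, for the pair $(N,T)$. Their Theorem 1 asserts that it implies (1).

In optimal transport (OT), a set $\Gamma$ of pairs in a metric space $(E,d)$ is called *cyclically monotone* if all $(x_0,y_0),\dots,(x_n,y_n)\in\Gamma$ satisfy
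$$\sum_{i=0}^n d(x_i,y_i)\le\sum_{i=0}^n d(x_{i+1},y_i),\qquad\text{where } x_{n+1}=x_0.$$

**Assumption 4 (Cyclical monotonicity of points).** *There are couplings $\gamma_k$ of $N_k$ and $T_k$, all concentrated on one set $\Gamma\subset\mathcal Z\times\mathcal Z$ that is cyclically monotone for the Euclidean distance.*

The original proof uses cyclical monotonicity only to assert that

$$\mathcal W_1(p_N,q)=\sum_k a_k\,\mathcal W_1(N_k,T_k). \tag{3}$$

Assumption 4 is equivalent to (3), as shown in Appendix A. It is thus exactly the form of cyclical monotonicity under which that step is valid.

## 3 Theoretical results

We first show that the printed statement has to be changed, then give the corrected bound.

### 3.1 Failure of the printed statement

**Proposition 1 (Counterexamples).** *With $K=2$, $d=1$, $M=1$ and the 0/1 loss:*

*(a) inequality (1) can fail under Assumptions 1 and 3, even with $A=L=\epsilon_N(f)=0$;*

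*(b) inequality (1) can fail under Assumptions 2, 3 and 4.*

In both examples the classes of $N$ have disjoint supports and the $T_k$ are linearly independent. Taking the source conditionals to be the $N_k$, we see that the cluster and linear independence assumptions of the original paper do not rescue the statement. In (a) the right side of (1) is zero, so larger constants do not rescue it either.

### 3.2 Bounding the target risk

**Theorem 1 (Corrected target risk bound).** *Suppose that Assumption 1 holds, together with either*

*(i) Assumption 4, in which case set $\kappa=1$; or*

*(ii) Assumptions 2 and 3, in which case set $\kappa=1/\alpha$.*

*Then every $f\in\mathrm{Lip}_M$ satisfies*

$$\epsilon_T(f)\le\epsilon_N(f)+2MA+\kappa M(A+L). \tag{4}$$

*In particular, (1) holds.*

Case (i) is the original theorem with the hypotheses its proof relies on. It improves the coefficient of $A$ from $2M/\alpha$ to $3M$, and that of $L$ from $2M(1+1/\alpha)$ to $M$. Since $1/\alpha\ge K$, the gain grows with the number of classes. The new coefficient of $L$ is optimal (Appendix B).

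Case (ii) keeps the original definition of cyclical monotonicity. By Proposition 1(b), neither case holds without Assumption 1.

We finally keep the printed hypotheses and change the conclusion instead. Define the within-class spread $s$ and the target approximation error $\lambda$ by

$$s=\sum_ka_k\big(r(N_k)+r(T_k)\big),\qquad r(\mu)^2=\iint\|z-z'\|^2\,d\mu(z)\,d\mu(z'),$$

$$\lambda=\inf_{h\in\mathrm{Lip}_M}\sum_k(a_k+b_k)\int\rho(h(z),k)\,dT_k(z).$$

**Proposition 2 (Bound under the printed hypotheses).** *Under Assumption 3 alone, every $f\in\mathrm{Lip}_M$ satisfies*
$$\epsilon_T(f)\le\epsilon_N(f)+3MA+ML+Ms+\lambda .$$

Example (a) of Proposition 1 has $\lambda=0$ and example (b) has $s=0$. Hence neither additional term can be deleted.

## 4 Related work

**UDA.** Comparing a classifier with a reference hypothesis is the argument of Ben-David et al. (2010). Redko et al. (2017) and Shen et al. (2018) gave Wasserstein versions, and the first step of our proof is theirs. For `GeTarS`, Tachet des Combes et al. (2020) show that matched reweighted marginals give matched conditionals under a clustering condition. Shui et al. (2021) bound the target risk by Wasserstein distances between conditionals. The terms $A$ and $L$, the mixture $q$ and inequality (1) are due to Kirchmeyer et al. (2022). We are not aware of an earlier correction of their theorem.

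**OT for UDA.** Assumption 3 comes from Rakotomamonjy et al. (2022). Their Proposition 2 concerns transport between $\sum_ka_k\delta_{N_k}$ and $\sum_ka_k\delta_{T_k}$, where each conditional is a single atom. Identity (3) concerns transport between the mixtures themselves, which can be strictly cheaper. Delon and Desolneux (2020) study this difference for Gaussian mixtures and bound it through the covariances of the components. Our term $s$ follows their idea. Lemma 1 below is the classical potential construction of Rockafellar (1966) and Rüschendorf (1996), which we prove in full for a distance cost.

## 5 Conclusion

Cyclical monotonicity of classes does not imply the `OSTAR` risk bound. With Lipschitz target labels, the bound holds once monotonicity is imposed on points or is combined with conditional matching. In each case it follows from two comparisons of Lipschitz means, and in the first case its dependence on the smallest class proportion disappears.

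## Appendix A. Details on optimal transport

**Background.** The quantity $\mathcal W_p(\mu,\nu)^p$ is the infimum of $\int\|x-y\|^p\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. It defines a metric $\mathcal W_p$ on probability measures with finite $p$-th moment, and $\mathcal W_1\le\mathcal W_2$.

**Relationship between Assumption 4 and identity (3).** This paragraph only compares hypotheses, and Appendix C does not depend on it. We use the standard fact that, for measures on $\mathbb R^d$ with finite first moments, $\mathcal W_1$-optimal couplings exist and are concentrated on cyclically monotone sets (Villani, 2009, Theorems 4.1 and 5.10).

Suppose (3) holds, and let $\gamma_k$ be optimal for $(N_k,T_k)$. Then $\sum_ka_k\gamma_k$ is optimal for $(p_N,q)$, so it is concentrated on a cyclically monotone set. Since $a_k>0$, each $\gamma_k$ is concentrated on that set too.

Conversely, under Assumption 4, the function $u$ of Lemma 1 gives
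$$\sum_ka_k\mathcal W_1(N_k,T_k)\le q(u)-p_N(u)\le\mathcal W_1(p_N,q).$$
The reverse inequality follows by mixing couplings.

## Appendix B. Discussion

**Sharpness.** Let $\mathcal Z=\{0,1\}$, $M=1$ and $0<t<1$. Take
$$N_1=T_1=\delta_0,\quad N_2=t\delta_0+(1-t)\delta_1,\quad T_2=\delta_1,\quad a=(\tfrac12,\tfrac12),\quad b=(\tfrac{1+t}2,\tfrac{1-t}2).$$
Assumption 1 holds with $h(z)=z+1$. Assumption 4 holds with $\Gamma=\{(x,y):x\le y\}$, because on this set $\sum_i|x_i-y_i|=\sum_i(y_i-x_{i+1})$. Here $A=0$ and $L=t/2$. The classifier $f\equiv2$ has $\epsilon_T(f)-\epsilon_N(f)=t/2$, so (4) is an equality with $\kappa=1$.

**Exact alignment.** The counterexamples do not affect the case of exact alignment with conditional matching. Suppose that $A=0$, Assumptions 2 and 3 hold, the $T_k$ are linearly independent and all $b_k>0$. Then $b_m=\sum_{k:\,j(k)=m}a_k$ for every $m$, so $j$ is a permutation. Assumption 3 with $\sigma=j$ gives $N_k=T_k$ for all $k$, and independence then gives $a=b$. Thus $N=T$, and (1) holds without Assumption 1.

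## Appendix C. Proofs

### Proof of Proposition 1

**(a)** Let $\mathcal Z=\{0,1,2,3\}$ and $a=b=(\frac12,\frac12)$. Take the uniform distributions
$$N_1\text{ on }\{0,1\},\qquad N_2\text{ on }\{2,3\},\qquad T_1\text{ on }\{0,2\},\qquad T_2\text{ on }\{1,3\}.$$
Every map $\mathcal Z\to\{1,2\}$ is 1-Lipschitz, so Assumption 1 holds. Matching points in increasing order gives
$$\mathcal W_2(N_1,T_1)=\mathcal W_2(N_2,T_2)=\sqrt{1/2},\qquad\mathcal W_2(N_1,T_2)=\mathcal W_2(N_2,T_1)=\sqrt{5/2},$$
so Assumption 3 holds. It also holds with $\mathcal W_1$ in place of $\mathcal W_2$, the values then being $1/2$ and $3/2$.

The measures $p_N$, $p_T$ and $q$ are all uniform on $\mathcal Z$, so $A=L=0$. Let $f=1$ on $\{0,1\}$ and $f=2$ on $\{2,3\}$. Then $\epsilon_N(f)=0$, while on $T$ the points $1$ and $2$ are misclassified. Inequality (1) reads $\frac12\le0$, and identity (3) reads $0=\frac12$.

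**(b)** Let $N_1=T_1=\delta_0$, $N_2=T_2=\delta_{1/20}$, $a=(\frac12,\frac12)$ and $b=(\frac14,\frac34)$. Assumptions 2, 3 and 4 hold because the conditionals agree. We have $A=L=1/80$. For $f\equiv1$, inequality (1) reads $\frac34\le\frac12+\frac4{80}+\frac6{80}=\frac58$. ∎

### Proof of Theorem 1

**Lemma 1 (Rockafellar, Rüschendorf).** *Let $\Gamma$ be a nonempty cyclically monotone set of pairs in a metric space $(E,d)$. There is a 1-Lipschitz $u:E\to\mathbb R$ such that $d(x,y)\le u(y)-u(x)$ for all $(x,y)\in\Gamma$.*

*Proof.* Fix $(x_0,y_0)\in\Gamma$ and put
$$u(z)=\sup\sum_{i=0}^n\big[d(x_i,y_i)-d(x_{i+1},y_i)\big],\qquad x_{n+1}=z,$$
where the supremum runs over $n\ge0$ and $(x_1,y_1),\dots,(x_n,y_n)\in\Gamma$. Each sum is 1-Lipschitz in $z$ and is at most $0$ at $z=x_0$. Hence $u$ is finite and 1-Lipschitz. Appending $(x,y)\in\Gamma$ to a sequence turns a sum for $u(x)$ into a sum for $u(y)$ that is larger by $d(x,y)$. ∎

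**Step 1: reduction to $\epsilon_N(h)$.** Let $h$ be given by Assumption 1 and put $e(z)=\rho(f(z),h(z))$. This function is $2M$-Lipschitz, and $e(Z)\le\rho(f(Z),Y)+\rho(h(Z),Y)$. By (2),

$$\epsilon_T(f)=p_T(e)\le p_N(e)+2MA\le\epsilon_N(f)+\epsilon_N(h)+2MA.$$

To obtain (4), it remains to show that $\epsilon_N(h)\le\kappa M(A+L)$.

**Step 2, case (i).** Take $u$ from Lemma 1. For $\gamma_k$-almost every $(x,y)$ we have $h(y)=k$, so
$$\rho(h(x),k)\le M\|x-y\|\le M\big(u(y)-u(x)\big).$$
Integrate against $a_k\gamma_k$, sum over $k$ and apply (2):
$$\epsilon_N(h)\le M\big(q(u)-p_N(u)\big)\le M(A+L).$$

**Step 2, case (ii).** If $j$ is a permutation, Assumption 3 with $\sigma=j$ gives $\sum_k\mathcal W_2(N_k,T_k)\le0$. Then $N_k=T_k$ for all $k$, and $\epsilon_N(h)=0$.

Otherwise $j$ misses some class $m$. Then $p_N$-almost surely $h$ is a label other than $m$, and in particular $\epsilon_N(h)\le1$. The $M$-Lipschitz function $v(z)=\rho(h(z),m)$ has $p_N(v)=1$ and $q(v)=1-a_m$. By (2),
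$$\alpha\,\epsilon_N(h)\le a_m=p_N(v)-q(v)\le M(A+L).$$

This proves (4) in both cases. Since $2\le1/\alpha$ and $\kappa\le1/\alpha$, inequality (1) follows. ∎

### Proof of Proposition 2

Let $h\in\mathrm{Lip}_M$ be arbitrary and put $\ell_k(z)=\rho(h(z),k)$. With $e$ as in Step 1, we now have $\epsilon_T(f)\le\epsilon_T(h)+p_T(e)$, so
$$\epsilon_T(f)\le\epsilon_N(f)+2MA+\epsilon_T(h)+\epsilon_N(h).$$
Each $\ell_k$ is $M$-Lipschitz, hence $N_k(\ell_k)\le T_k(\ell_k)+M\,\mathcal W_2(N_k,T_k)$. Summing with weights $a_k$ and taking the infimum over $h$ gives

$$\epsilon_T(f)\le\epsilon_N(f)+2MA+\lambda+M\sum_ka_k\mathcal W_2(N_k,T_k). \tag{5}$$

The set $\{(N_k,T_k)\}_{k\le K}$ is cyclically monotone for $\mathcal W_2$. Indeed, a closed sequence of class indices splits into simple cycles, and Assumption 3 applies to each cycle, viewed as a permutation fixing the other classes.

Apply Lemma 1 in the space of probability measures on $\mathcal Z$ with finite second moment. It gives a 1-Lipschitz $U$ with $\mathcal W_2(N_k,T_k)\le U(T_k)-U(N_k)$. The function $u(z)=U(\delta_z)$ is 1-Lipschitz on $\mathcal Z$, and by Jensen's inequality
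$$|U(\mu)-\mu(u)|\le\int\mathcal W_2(\mu,\delta_z)\,d\mu(z)\le r(\mu).$$
Therefore, by (2),
$$\sum_ka_k\mathcal W_2(N_k,T_k)\le q(u)-p_N(u)+s\le A+L+s.$$
Substituting into (5) completes the proof. ∎
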